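# A Logarithmic Width Threshold for Data Scheduling Against Spurious Correlation in Two-Layer Cubic CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive data expansion (PDE; Deng et al., 2023) counters a spurious correlation by warming up on a group-balanced subset and then adding the majority data. We study how far any data schedule can go in the network for which PDE was designed, a two-layer cubic CNN with a fixed second layer and small initialization. In our data, the label is carried by one of $M$ orthonormal core features. All of them are well represented in the majority group, and training noise is orthogonalized.

With $J\to\infty$ filters, $n$ minority examples with mostly distinct features, and $M\ge nJ^2$, we prove a sharp threshold in the width. It lies at $J=\log_2 n$ without a noise patch and at $J=\frac12\log_2 n$ with one. Above it, every small-step run with nonnegative, adaptively chosen example weights has worst-group accuracy at most $1/2+o(1)$, even with momentum, weight decay, early stopping and last-layer retraining. Below it, gradient flow on plain ERM reaches $1-o(1)$. The transition window has constant size. Above the threshold and without noise, we also determine the largest number of core features that a schedule with vanishing steps can learn. It is $(2+o(1))n$ when $M/n\to\infty$ and $M/n=J^{o(1)}$.

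## 1 Introduction

A classifier trained on birds photographed mostly in their usual habitat may learn the habitat and ignore the bird. Most remedies change how often each training example is used. Subsampling does so once, and GroupDRO (Sagawa et al., 2020a) does so adaptively. PDE (Deng et al., 2023) starts from a balanced subset and gradually adds the remaining examples. Its authors motivate the warm-up by analyzing a cubic CNN with one core feature and one spurious feature. They argue informally that momentum then allows the network to keep learning from the added data.

With a single core feature, the warm-up set already contains everything there is to learn. Real classes are more varied: Waterbirds draws on 200 species, and its smallest group has 56 images. Expansion should be most useful when many core features occur only in the majority group. This leads to our question: *how much can a network learn from majority data that its minority data do not already teach it?*

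We keep the network of Deng et al., allow $M$ orthonormal core features, and orthogonalize the training noise. Every majority gradient also strengthens the spurious feature, so it must be offset by a minority gradient. A minority example that the network is able to fit can supply only a bounded total amount of gradient. One that the network cannot fit supplies an unlimited amount, and the width decides whether such an example exists.

Under the scaling assumptions of Condition 2.2, our results are as follows.

- **A sharp width threshold (Theorem 2.4).** Suppose $M\ge nJ^2$, and let $P\in\{2,3\}$ be the number of patches. If $J-\frac{\log_2n}{P-1}\to+\infty$, no small-step schedule beats chance on the worst group. If this difference tends to $-\infty$, gradient flow on ERM or PDE attains worst-group accuracy $1-o(1)$. We also find the limiting probability of each outcome inside the window.
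- **The number of learnable features (Theorems 3.1 and 3.3).** Above the threshold and with vanishing steps, at most $(1+\chi+o(\chi))n$ core features are learned, where $\chi^2=\log(JM/n)/\log J$. Without noise, an explicit schedule attains this number.
- **A limit on the expansion stage (Theorem 3.2).** Suppose the width is above the threshold, $n\le d^{0.4}$, the spurious feature is much stronger than the core features, and steps are very small. If the warm-up fits the minority without the spurious patch, then no later stage learns a feature absent from the warm-up, with or without momentum.

## 2 When Can a Data Schedule Defeat a Spurious Correlation?

### 2.1 Data Distribution with Many Core Features

**Definition 2.1 (Data model).** Let $v_1,\dots,v_M,v_s\in\mathbb R^d$ be orthonormal, and let $\Pi$ project onto their orthogonal complement. An example with label $y\in\{\pm1\}$, spurious label $a\in\{\pm1\}$ and feature index $m\in[M]$ has $P\in\{2,3\}$ patches, in any order:

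- the core patch $\beta_c y v_m$;
- the spurious patch $\beta_s a v_s$;
- if $P=3$, a noise patch $\xi$.

The training set has $N$ examples $(x_i,y_i,a_i,m_i)$. The majority $S_1$ consists of those with $a_i=y_i$. The minority $S_2$ consists of the rest, and $n=|S_2|$. The training noise patches $\xi_i$ have norm $\sigma_p$, lie in the range of $\Pi$, and are mutually orthogonal. A test example from group $(y,a)$ has $m$ uniform on $[M]$ and an independent $\xi\sim\mathcal N(0,(\sigma_p^2/d)\Pi)$.

As in Deng et al., the network is
$$f(x;W)=\sum_{j=1}^J\sum_{p=1}^P\langle w_j,x^{(p)}\rangle^3,$$
with independent $w_j^{(0)}\sim\mathcal N(0,\sigma_0^2I_d)$. The worst-group accuracy $\mathrm{Acc}_{\rm wg}$ is the minimum of $\mathbb P(yf(x)>0)$ over the four groups.

**Condition 2.2.** As $d\to\infty$:

1. $J\to\infty$, $J\le\mathrm{polylog}(d)$ and $\sigma_0^2=\mathrm{polylog}(d)/d$.
2. $d^{-O(1)}\le\beta_c\le\beta_s\le1$. If $P=3$, also $\beta_c\le\sigma_p\le1$.
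3. $n\to\infty$, $M/n\to\infty$ and $N\le d^{0.9}$. The set $\mathcal D$ of features occurring in $S_2$ has size $(1-o(1))n$.
4. Every core feature occurs in $S_1$. If $P=3$, it occurs there at least $(\sigma_p/\beta_c)^3\log d$ times.

The training set is fixed and probabilities are over the initialization. "With high probability" (w.h.p.) means with probability $1-o(1)$.

The task is easy in principle. Every feature appears in the training set, and the single filter $\beta_c^{-1}\sum_m v_m$ has margin 1 on every test example.

### 2.2 Training Schedules

At step $t$, a *schedule* chooses numbers $r_i^{(t)}\ge0$. They may depend on the data, the initialization and the whole trajectory. Starting from $V^{(0)}=0$, the update is
$$V^{(t+1)}=\gamma V^{(t)}-(1-\gamma)\sum_i r_i^{(t)}y_i\nabla f(x_i;W^{(t)}),\qquad W^{(t+1)}=(1-\nu_t)W^{(t)}-\eta_tV^{(t+1)}.\tag{1}$$
Here $\gamma\in[0,1)$ is the momentum, $\nu_t\in[0,1)$ is decoupled weight decay, and the learning rates $\eta_t>0$ are nonincreasing.

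The logistic loss with sampling weights $q_i$ gives $r_i=q_i\ell_i$, where $\ell_i=1/(1+e^{y_if(x_i)})$. Thus (1) includes ERM, minibatch SGD, subsampling, GroupDRO and PDE. It also includes any differentiable nonincreasing loss of the margin, with any per-example logit offsets.

A *direction* is one of the orthonormal vectors $v_m$, $v_s$ or, if $P=3$, $u_i=y_i\xi_i/\sigma_p$. Its amplitude $\beta_u$ is $\beta_c$, $\beta_s$ or $\sigma_p$, respectively. Put
$$F_u=\beta_u^3\sum_j\langle w_j,u\rangle^3.$$
We abbreviate these as $F_m$, $F_s$ and $Z_i$, with $Z_i=0$ if $P=2$. The margin of a training example is then
$$y_if(x_i)=F_{m_i}+y_ia_iF_s+Z_i.\tag{2}$$

**Definition 2.3 (Stable run).** Let $\varepsilon\le1/2$ and $\rho=\varepsilon(1-\gamma)/5$. A run of (1) is *$\varepsilon$-stable* if each step multiplies each $\langle w_j,u\rangle$ by a factor in $[e^{-\rho},e^\rho]$. Gradient flow, $\dot W=\sum_i r_i(t)y_i\nabla f(x_i;W)$, counts as $\varepsilon$-stable for every $\varepsilon\ge 0$.

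This is our small-step assumption. It holds when $\sum_ir_i^{(t)}\le1$, the inner products stay in $[-B,B]$, and $\nu_t+4\eta_0B\le\varepsilon(1-\gamma)/10$ (Lemma D.3).

### 2.3 A Sharp Threshold in the Width

Call a training example *stuck* if, at initialization, every filter has negative inner product with its core direction and, when $P=3$, with its noise direction. Let $\mathcal B$ be the event that no minority example is stuck. Passing to a subsequence if necessary, write
$$\lambda=\lim_{d\to\infty} n\,2^{-(P-1)J}\in[0,\infty].$$

**Theorem 2.4.** *Assume Condition 2.2 and $M\ge nJ^2$. Then $\mathbb P(\mathcal B)\to e^{-\lambda}$. Outside an event of probability $o(1)$, the following statements hold.*

*(a) On $\mathcal B$, every $\frac12$-stable run has $\mathrm{Acc}_{\rm wg}\le\frac12+o(1)$ at every time. The same bound holds for every retrained last layer*
$$f_{z,b}(x)=b+\sum_jz_j\sum_p\langle w_j,x^{(p)}\rangle^3,\qquad z\in\mathbb R^J,\ b\in\mathbb R.$$
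*The $o(1)$ is uniform over runs, times and last layers.*

*(b) Off $\mathcal B$, run gradient flow on the logistic loss. Use arbitrary probability weights until a time $T_1\le\mathrm{poly}(d)$, and uniform weights on the whole training set afterwards. Then $\mathrm{Acc}_{\rm wg}\ge1-o(1)$ at some time $T_2\le\mathrm{poly}(d)$. For ERM, where $T_1=0$, one may take $T_2=O(N^3/(\beta_c^3\sigma_0))$.*

**Discussion.** The proof is in Appendix B. Under gradient flow, each inner product obeys $\dot x=hx^2$. Hence $1/x$ records the total gradient weight, or *mass*, spent on that direction. A positive coordinate would blow up after a finite mass, so a direction with a positive coordinate has finite capacity.

The spurious direction receives majority mass and minority mass with opposite signs. Its capacity therefore forces the two totals to be nearly equal. On $\mathcal B$, each minority example has finite capacity too. The total mass available to the entire run is then $O(n)$, however many majority examples there are, and most core features barely move.

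A stuck minority example has unlimited capacity, because the network can fit it only by reversing the spurious feature. It keeps $F_s$ from growing, so the majority examples must be fitted in another way. Within the range $nJ^2\le M$, each additional filter therefore multiplies the number of minority examples needed by $2^{P-1}$. Polylogarithmic width, the assumption of Deng et al., includes both sides of the threshold.

## 3 How Much Can Expansion Add?

We now take $\lambda=0$ and count features. Say that $v_m$ is *learned* if $\max_j\langle w_j,v_m\rangle\ge\sigma_0\log d$. This asks only for slight growth beyond initialization, which makes the upper bound below stronger.

### 3.1 Theoretical Implications

**Theorem 3.1.** *Assume Condition 2.2, $\lambda=0$ and $\varepsilon=o(1)$. Put $\chi=\sqrt{\log(JM/n)/\log J}$. W.h.p., at every time of every $\varepsilon$-stable run, at most $(1+o(1))(1+\chi)n$ core features are learned.*

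When $M/n=J^{o(1)}$, each minority example pays for its own feature and for one more. For larger $M$, a schedule gains a little by selecting features with unusually favorable initializations.

The next result shows that this budget cannot be kept for use after a successful warm-up. Write $\pi_T=\prod_{t<T}(1-\nu_t)$, with $\pi_T=1$ for gradient flow.

**Theorem 3.2.** *Assume Condition 2.2, $\lambda=0$, $n\le d^{0.4}$, $(\beta_c/\beta_s)^3\le1/\log d$ and $\varepsilon\le1/(n\log d)$. W.h.p., the following holds for every $\varepsilon$-stable run. Suppose that at time $T_0$, every $i\in S_2$ has $F_{m_i}+Z_i\ge1$. If no example carrying $v_m$ received positive weight before $T_0$, then*
$$\langle w_j^{(T)},v_m\rangle=(1+o(1))\,\pi_T\langle w_j^{(0)},v_m\rangle\qquad\text{for all }j\text{ and all }T\ge T_0.$$

The momentum buffer is not reset at $T_0$. In this regime, neither the momentum carried over from the warm-up nor the pace of expansion allows a new feature to be learned.

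### 3.2 Progressive Pairing: An Optimal Schedule

New majority examples have to be introduced while the minority examples still have capacity. The following schedule does this for $P=2$.

**Algorithm 1 (Progressive pairing).**

1. List one minority example for each feature in $\mathcal D$.
2. List one majority example for each of the $\lceil2\chi n\rceil$ features outside $\mathcal D$ with the largest values of $\max_j\langle w_j^{(0)},v_m\rangle$.
3. Run logistic gradient flow on the current heads $i,i'$ of the two lists, with weights $q_i=\ell_{i'}/(\ell_i+\ell_{i'})$ and $q_{i'}=1-q_i$.
4. When the feature of a head reaches $F_m=2$, retire that example and advance its list. Stop when either list is empty.

**Theorem 3.3.** *Assume Condition 2.2, $\lambda=0$ and $P=2$. W.h.p., Algorithm 1 stops in finite time and leaves every $\langle w_j,v_s\rangle$ unchanged. It learns at least $(1-o(1))(1+\chi)n$ core features, each with margin at least 1 in all four groups.*

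The proofs for this section are in Appendix C.

## 4 Related Work

**Limits of reweighting.** Zhai et al. (2023) show that dynamic reweighting has nearly the same implicit bias as ERM for linear models and kernel-regime networks. Theorem 2.4(a) applies in the feature learning regime, at every stopping time and after last-layer retraining (Kirichenko et al., 2023). Chatterji et al. (2022) prove minimax bounds governed by the minority sample size, using instances in which majority data lack the necessary information. Here the majority data contain every feature, and the obstruction lies in the training dynamics.

**Width and spurious features.** Sagawa et al. (2020b) show that overparameterization can hurt worst-group accuracy through memorization. Their analysis is linear, and they find that subsampling removes the harm. Our lower bound includes subsampling, holds without noise to memorize, and sets in at logarithmic width. Pham et al. (2021) observe that larger practical models usually do no worse, so our threshold should be read as a statement about this particular model.

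**Dynamics.** That an easy feature can deprive others of gradient is the starvation effect of Pezeshki et al. (2021). Qiu et al. (2024) study the resulting slowdown. LaBonte and Muthukumar (2026) prove suppression of an XOR signal over a bounded horizon of SGD, training both layers of a ReLU network. These results concern particular training algorithms. We are not aware of an earlier sharp threshold that holds over all schedules.

**Ideas that we borrow.** The network comes from Deng et al. (2023), as does the idea of cancelling the spurious gradient by balancing, on which Algorithm 1 rests. Patch models with many orthonormal features appear in Allen-Zhu and Li (2020) and Shen et al. (2022), and the former emphasize the role of the best initial correlation. Cao et al. (2022) take noise orthogonal to the signal. Integrating $\dot x=hx^2$ is standard for diagonal networks and commuting parametrizations (Gissin et al., 2020; Woodworth et al., 2020; Li et al., 2022). We combine that identity across directions to obtain a budget that applies to every schedule.

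## 5 Conclusion

In a cubic CNN with many orthonormal core features, what a small-step schedule can learn from majority data is limited by the gradient available from minority data. Logarithmic width makes that supply finite. Below the threshold, a single minority example that cannot be fitted supplies enough for ERM.

**Limitations and future work.** The proofs use exact orthogonality, cubic activation and a second layer that is fixed while the filters train. Correlations between directions could unstick an example, so we do not claim the threshold for unmodified Gaussian training noise. The positive results concern gradient flow, and Theorem 3.3 requires $P=2$. Theorem 2.4 leaves open the range $n>M/J^2$, and its hypotheses force the minority fraction to vanish. Large steps and negative example weights are not covered. All results are asymptotic, and we report no experiments.

## A Proof Preliminaries

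**Notation.** Let $\Phi$ be the standard normal distribution function. Put
$$L=\sqrt{2\log J},\qquad K=(P-1)J,\qquad \varrho_u=(\beta_c/\beta_u)^3\le1.$$
The variables $g_{ju}=\langle w_j^{(0)},u\rangle/\sigma_0$ are independent standard Gaussians, almost surely nonzero. Let $G_u=\max_jg_{ju}$. Subscripts $m$ and $s$ stand for $v_m$ and $v_s$.

Let $H_i$ be the maximum of $G_u$ over the core and noise directions of example $i$. It is a maximum of $K$ independent standard Gaussians, and $i$ is stuck exactly when $H_i<0$.

Standard Gaussian tail bounds give, w.h.p.,
$$\max_{j,u}|g_{ju}|\le2\sqrt{\log d},\qquad \max_jg_{js}\ge \frac L2,\qquad \min_jg_{js}\le-\frac L2,\qquad \max_j\|w_j^{(0)}\|^2\le2\sigma_0^2d.\tag{3}$$
We work on this event throughout and take $d$ large. In particular,
$$\sum_j|\beta_u\langle w_j^{(0)},u\rangle|^3\le1\quad\text{for every direction }u.\tag{4}$$

Set $A_{is}=y_ia_i$. For a core or noise direction $u$, let $A_{iu}$ be 1 if example $i$ contains $u$, and 0 otherwise. By (2) and orthogonality,
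$$\Big\langle\sum_ir_iy_i\nabla_{w_j}f(x_i),u\Big\rangle=h\,\langle w_j,u\rangle^2,\qquad h=3\beta_u^3\sum_iA_{iu}r_i.\tag{5}$$

**Lemma A.1 (Mass identity).** *Every $\varepsilon$-stable run has masses $\tau_i(T)\ge0$ that are nondecreasing in $T$ and vanish until example $i$ receives positive weight. Define*
$$\tau^+=\sum_{i\in S_1}\tau_i,\qquad \tau^-=\sum_{i\in S_2}\tau_i,\qquad \mu_u=\sum_iA_{iu}\tau_i\quad(u\ne v_s).$$
*For all $j$ and $u$, the number $x=\langle w_j^{(T)},u\rangle$ has the sign of $g_{ju}$, and*
$$\varrho_u\Big(\frac1{g_{ju}}-\frac{\sigma_0\pi_T}{x}\Big)=\begin{cases}\theta\mu_u,&u\ne v_s,\\ \theta\tau^+-\theta'\tau^-,&u=v_s,\end{cases}\tag{6}$$
*for some $\theta,\theta'\in[1-\varepsilon,1+\varepsilon]$ depending on $j,u,T$. For gradient flow, $\theta=\theta'=1$ and $\tau_i=3\beta_c^3\sigma_0\int_0^Tr_i\,dt$.*

*Proof.* For gradient flow, integrate $\dot x=hx^2$. For (1), let $x_t=\langle w_j^{(t)},u\rangle$. Stability preserves its sign, and (5) gives
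$$x_{t+1}-(1-\nu_t)x_t=\eta_t(1-\gamma)\sum_{k\le t}\gamma^{t-k}h_kx_k^2.\tag{7}$$
Multiply by $\pi_t/(x_tx_{t+1})$. The left side becomes $\pi_t/x_t-\pi_{t+1}/x_{t+1}$. Summing over $t<T$ yields
$$\frac1{x_0}-\frac{\pi_T}{x_T}=\sum_{k<T}h_k\,\omega_k\theta_k,\qquad \omega_k=\sum_{t=k}^{T-1}\eta_t\pi_t(1-\gamma)\gamma^{t-k}.$$
Here $\theta_k$ is the average of $x_k^2/(x_tx_{t+1})$ under the weights that make up $\omega_k$.

With $l=t-k$, this ratio lies between $e^{-\rho(2l+1)}$ and $e^{\rho(2l+1)}$. The weights are the geometric law $(1-\gamma)\gamma^l$ multiplied by a nonincreasing function of $l$. Such a reweighting can only lower the mean of an increasing function. Hence
$$\theta_k\ge1-\rho\,\frac{1+\gamma}{1-\gamma}\ge1-\varepsilon.$$
Since $\rho\le0.1$, we have $e^\rho\le1+0.22\varepsilon$ and $e^{2\rho}-1\le0.46\varepsilon(1-\gamma)$. Therefore
$$\theta_k\le\frac{e^\rho(1-\gamma)}{1-\gamma e^{2\rho}}\le\frac{1+0.22\varepsilon}{1-0.46\varepsilon}\le1+\varepsilon.$$

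Define $\tau_i=3\beta_c^3\sigma_0\sum_{k<T}r_i^{(k)}\omega_k$, which does not depend on $j$ or $u$. Multiplying the summed identity by $\sigma_0\varrho_u$ gives (6). ∎

**Lemma A.2.** *Let $u$ be a core or noise direction. At every time of an $\varepsilon$-stable run,*
$$G_u>0\ \Longrightarrow\ (1-\varepsilon)\mu_u<\varrho_u/G_u,\tag{8}$$
$$\max_j\langle w_j,u\rangle\ge x_*>0\ \Longrightarrow\ (1+\varepsilon)\mu_u\ge\varrho_u\,(1/G_u-\sigma_0/x_*).\tag{9}$$
*Moreover,*
$$|\tau^+-\tau^-|\le\varepsilon(\tau^++\tau^-)+2\varrho_s/L.\tag{10}$$

*Proof.* For (8), apply (6) to the filter attaining $G_u$ and drop the negative term $-\sigma_0\pi_T/x$. For (9), apply it to a filter with $x\ge x_*$, which has $0<g_{ju}\le G_u$. For (10), apply it to the two filters with extreme $g_{js}$ in (3). These give $(1-\varepsilon)\tau^+-(1+\varepsilon)\tau^-\le2\varrho_s/L$ and the same inequality with $\tau^+$ and $\tau^-$ exchanged. ∎

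**Lemma A.3 (Budget).** *Suppose $\lambda<\infty$. On $\mathcal B$, outside an event of probability $o(1)$, all $\varepsilon$-stable runs satisfy at all times*
$$\tau^+\le(1+o(1))\frac{1+\varepsilon}{(1-\varepsilon)^2}\,\frac nL,\qquad \tau^++\tau^-\le n.$$

*Proof.* On $\mathcal B$, every minority example has $H_i>0$. By (8), $(1-\varepsilon)\tau_i\le1/H_i$. Lemma D.1 then gives
$$(1-\varepsilon)\tau^-\le(1+o(1))\frac{n}{\sqrt{2\log K}}\le(1+o(1))\frac nL.$$
By (10), $(1-\varepsilon)\tau^+\le(1+\varepsilon)\tau^-+2/L$, which proves the first bound because $n\to\infty$. Since $\varepsilon\le1/2$, the total mass is at most $(8+o(1))n/L\le n$. ∎

## B Proof of Theorem 2.4

**The probability of $\mathcal B$.** Choose one minority example for each feature in $\mathcal D$. These examples are stuck independently, each with probability $2^{-K}$. The probability that none is stuck tends to $e^{-\lambda}$. This settles $\lambda=\infty$. If $\lambda<\infty$, the remaining $o(n)$ minority examples contain a stuck one with probability $o(n)2^{-K}=o(1)$.

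### B.1 Proof of Part (a)

We may assume $\lambda<\infty$, since otherwise $\mathbb P(\mathcal B)\to0$. Fix a run and a time $T$. Call $m$ *quiet* if
$$\mu_m\le J^{-3/2}\qquad\text{and}\qquad\max_j|g_{jm}|\le\log J.$$
By Lemma A.3, at most $nJ^{3/2}\le M/\sqrt J$ features violate the first condition. The expected fraction violating the second is at most $2Je^{-(\log J)^2/2}=o(1)$. Thus, w.h.p. and uniformly over runs and times, all but $o(M)$ features are quiet.

Define vectors in $\mathbb R^J$ by
$$X_m=(g_{jm}^3)_j,\qquad \tilde X_m=\Big(\big(\langle w_j^{(T)},v_m\rangle/(\sigma_0\pi_T)\big)^3\Big)_j.$$
By (6), the $j$th entry of $\tilde X_m$ equals $g_{jm}^3/(1-\theta g_{jm}\mu_m)^3$. For quiet $m$, it follows that
$$\|\tilde X_m-X_m\|_1\le\delta_J,\qquad \delta_J=O(J^{-1/2}\log^4J).$$

If $z=0$, the classifier is constant and has worst-group accuracy zero. Otherwise rescale so that $\|z\|_\infty=1$. Put $\Psi(t)=\mathbb P(\langle z,X\rangle>t)$, where $X$ is a fresh copy of $X_1$. Symmetry and the absence of atoms give
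$$\Psi(t)+\Psi(-t)=1.$$
The cube of a standard Gaussian lies in any given interval of length $\delta$ with probability at most $\delta^{1/3}$. Conditioning on all coordinates except one with $|z_j|=1$ therefore gives $\Psi(t-\delta)\le\Psi(t)+\delta^{1/3}$.

The $X_m$ are i.i.d. and $M/J\to\infty$. By Lemma D.2, w.h.p. and uniformly in $z$, $t$, the run and the time,
$$\frac1M\#\{m:\langle z,\tilde X_m\rangle>t\}\le\frac1M\#\{m:\langle z,X_m\rangle>t-\delta_J\}+o(1)\le\Psi(t)+o(1).\tag{11}$$

Now draw a test example from the uniform mixture of the four groups. Dividing its margin by $(\beta_c\sigma_0\pi_T)^3$ gives $\langle z,\tilde X_m\rangle+Y$. Here $Y$ is $y$ times a function of $(a,\xi)$, collecting the spurious patch, the noise and the bias. Hence $Y$ is symmetric and independent of $m$. By (11), the accuracy on the mixture is at most
$$\mathbb E\,\Psi(-Y)+o(1)=\tfrac12+o(1).$$
The worst-group accuracy is no larger. ∎

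### B.2 Proof of Part (b)

We may assume $\lambda>0$, since otherwise $\mathbb P(\mathcal B)\to1$. Off $\mathcal B$, some minority example is stuck. One majority example per feature gives $M$ independent trials, and $M2^{-K}\to\infty$. So w.h.p. some majority example is stuck as well. Signs are preserved, so a stuck example has $F_{m_i}+Z_i<0$ at all times.

**Step 1: growth is at most logarithmic.** Fix a direction $u$ and write $x_j=\langle w_j,u\rangle$. By (6), all the reciprocals $1/x_j$ shift by the same amount. Thus either all negative $x_j$ or all positive $x_j$ are no larger in absolute value than at initialization. With (4), this gives
$$\sum_j|\beta_ux_j|^3\le|F_u|+2.\tag{12}$$
For core and noise directions, $F_u$ is nondecreasing and hence at least $-1$. By (5),
$$\dot F_u=9\beta_u^2\sum_j(\beta_ux_j)^4\sum_iA_{iu}q_i\ell_i,\tag{13}$$
and by (12) the first sum is at most $(|F_u|+2)^{4/3}$.

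An example that pushes $|F_s|$ upward has margin at least $|F_s|-2$. Therefore $\frac d{dt}|F_s|\le Ce^{-|F_s|/2}$ for an absolute constant $C$, and $|F_s(t)|=O(\log(2+t))$.

An example containing a core or noise direction $u$ has margin at least $F_u-1-|F_s|$. Therefore $\dot F_u\le Ce^{|F_s|}e^{-F_u/2}$, and $F_u(t)=O(\log(2+t))$. By (12), the flow exists for all time.

**Step 2: the spurious term stays bounded after $T_1$.** Put
$$Q=\max\{\log(2e^2N),\ |F_s(T_1)|\}=O(\log d).$$
After $T_1$, the weights are uniform. If $F_s>Q$, then
$$\sum_{i\in S_1}\ell_i\le Ne^{2-F_s}<\tfrac12.$$
The stuck minority example has negative margin, so it alone has $\ell_i>1/2$. By (13), $F_s$ decreases. The stuck majority example gives the symmetric conclusion when $F_s<-Q$. Hence $|F_s|\le Q$ for all $t\ge T_1$.

**Step 3: almost all core features overtake it.** Set
$$T_2=T_1+\frac{Ne^{2Q+3}}{\beta_c^3\sigma_0}.$$
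This is polynomial in $d$, and it is $O(N^3/(\beta_c^3\sigma_0))$ when $T_1=0$. We claim that $F_m(T_2)>Q+2$ whenever $G_m\ge1$.

Suppose otherwise. By (8), $\mu_m<1$. If a majority example $i$ carrying $v_m$ had $Z_i(T_2)\le1$, monotonicity would bound its margin by $2Q+3$ throughout $[T_1,T_2]$. Its mass would then satisfy
$$\tau_i(T_2)\ge3\beta_c^3\sigma_0\,(T_2-T_1)\,\frac{e^{-2Q-3}}{2N}=\frac32,$$
contradicting $\mu_m<1$. This proves the claim for $P=2$.

For $P=3$, every such example must have $Z_i(T_2)>1$, and hence $\max_j\langle w_j,u_i\rangle\ge J^{-1/3}$. By (3) and (9),
$$\tau_i\ge\frac{(\beta_c/\sigma_p)^3}{3\sqrt{\log d}}.$$
There are at least $(\sigma_p/\beta_c)^3\log d$ such examples. So $\mu_m\ge\sqrt{\log d}/3>1$, again a contradiction.

The expected fraction of features with $G_m<1$ is $\Phi(1)^J=o(1)$. W.h.p., therefore, all but $o(M)$ features have $F_m-|F_s|>2$ at time $T_2$. This completes the proof for $P=2$.

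**Step 4: test noise is negligible.** For $P=3$, the vector $\Pi w_j$ changes only along the $u_i$. By (3), (12) and Step 1, at time $T_2$,
$$\sigma_p^2\|\Pi w_j\|^2\le\|w_j^{(0)}\|^2+\sum_i\sigma_p^2\langle w_j,u_i\rangle^2\le N\,\mathrm{polylog}(d).$$
For test noise $\xi$, each $\langle w_j,\xi\rangle$ is thus a centered Gaussian of variance at most $d^{-0.1}\mathrm{polylog}(d)$. Hence $\mathbb E\big|\sum_j\langle w_j,\xi\rangle^3\big|=o(1)$. By Markov's inequality, the test margin is positive with probability $1-o(1)$ in each group. ∎

## C Proofs for Section 3

Since $\lambda=0$, the event $\mathcal B$ and the conclusions of Lemma A.3 hold w.h.p. Put
$$L_*=\sqrt{2\log(JM/n)}=\chi L.$$

### C.1 Proof of Theorem 3.1

The expected number of features with $G_m>L_*$ is at most
$$JM(1-\Phi(L_*))\le n/L_*.$$
W.h.p. there are therefore $o(n)$ of them. Also $|\mathcal D|\le n$.

Any other learned feature has $G_m\le L_*$ and occurs only in majority examples. Apply (9) with $x_*=\sigma_0\log d$. Since $L_*=O(\sqrt{\log d})$, this gives $\mu_m\ge(1-o(1))/L_*$. The masses of these features sum to at most $\tau^+\le(1+o(1))n/L$. There are consequently at most $(1+o(1))\chi n$ of them. ∎

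### C.2 Proof of Theorem 3.2

Let $\Delta$ denote the increase between times $T_0$ and $T$. Each minority example has a core or noise direction $u$ with $F_u(T_0)\ge1/2$. For that direction, $\max_j\langle w_j^{(T_0)},u\rangle\ge(2J)^{-1/3}$. Combining (8) at time $T$ with (9) at time $T_0$ gives
$$\Delta\mu_u\le2\varepsilon\mu_u(T)+\sigma_0(2J)^{1/3}.$$

Sum over these directions, of which there are at most $n$. Every minority example contributes to at least one of them, and every training example contributes to at most two. Since the total mass is at most $n$,
$$\Delta\tau^-\le4\varepsilon n+n\sigma_0(2J)^{1/3}.$$
Applying (10) at both times gives
$$\Delta\tau^+\le\Delta\tau^-+2\varepsilon n+4\varrho_s/L.$$
By the hypotheses, $\Delta\tau^++\Delta\tau^-=O(1/\log d)$.

A feature unused before $T_0$ has $\mu_m(T_0)=0$, so $\mu_m(T)=O(1/\log d)$. By (6),
$$\langle w_j^{(T)},v_m\rangle=\frac{\pi_T\langle w_j^{(0)},v_m\rangle}{1-\theta g_{jm}\mu_m(T)}.$$
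The denominator is $1+o(1)$ by (3). ∎

### C.3 Proof of Theorem 3.3

Fix $\delta\in(0,1)$. For large $d$,
$$1-\Phi((1-\delta)L_*)\ge(n/(JM))^{1-\delta}.$$
The number of features outside $\mathcal D$ with $G_m\ge(1-\delta)L_*$ is therefore binomial with mean at least
$$\tfrac14\min\{M,\ n(JM/n)^\delta\}.$$
This mean is $\omega(\chi n)$, because $\chi^2\le1+\log(M/n)$ and $\chi\le L_*$. So w.h.p. every feature on the majority list has $G_m\ge(1-\delta)L_*$. On $\mathcal B$, every feature on the minority list has $G_m>0$.

The chosen weights give
$$r_i=r_{i'}=\frac{\ell_i\ell_{i'}}{\ell_i+\ell_{i'}}.$$
By (5), the spurious coordinates are constant. Thus $\tau^+=\tau^-$, and $|F_s|\le1$ by (4). The current margins are at most 3, so mass accumulates at a rate bounded away from zero. By (8), each head is retired in finite time. A retired feature keeps $F_m=2$, so it is learned and has margin at least 1 in all groups.

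If the majority list empties first, then at least $2\chi n\ge(1+\chi)n$ features have been retired, and we are done.

Otherwise all $(1-o(1))n$ features in $\mathcal D$ have been retired. By (9) with $x_*=J^{-1/3}$ and Lemma D.1,
$$\tau^+=\tau^-\ge\sum_{m\in\mathcal D}\big(1/G_m-\sigma_0J^{1/3}\big)=(1-o(1))\,\frac nL.$$
By (8), each feature on the majority list absorbs mass less than $1/((1-\delta)L_*)$. At most one of them has been started but not retired. Hence at least $(1-\delta-o(1))\chi n-1$ have been retired. Since $\delta$ was arbitrary, the theorem follows. ∎

## D Auxiliary Lemmas

**Lemma D.1.** *Let $K\to\infty$, $n2^{-K}=O(1)$ and $L_K=\sqrt{2\log K}$. Suppose each of $H_1,\dots,H_n$ is distributed as the maximum of $K$ independent standard Gaussians. They may depend on one another. Then w.h.p.*
$$\sum_{i:H_i>0}|L_K/H_i-1|=o(n).$$

*Proof.* Let $H$ have this distribution. Since $2\Phi(x)\le1+x$ for $x\ge0$,
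$$\mathbb P(0<H\le K^{-2})\le2^{-K}\big((1+K^{-2})^K-1\big)=O(2^{-K}/K).$$
W.h.p., therefore, no $H_i$ lies in $(0,K^{-2}]$.

For large $K$, we have $1-\Phi(L_K/2)\ge K^{-1/2}$. The range $K^{-2}<H<L_K/2$ thus contributes at most $L_KK^2e^{-\sqrt K}=o(1)$ to the expectation of $|L_K/H-1|$.

On $H\ge L_K/2$, this quantity is at most 1. It tends to zero in probability, because $H/L_K\to1$. Hence $\mathbb E[\,|L_K/H-1|\,;\,H>K^{-2}]=o(1)$, and Markov's inequality finishes the proof. ∎

**Lemma D.2 (Vapnik and Chervonenkis, 1971).** *Let $X_1,\dots,X_M$ be i.i.d. in $\mathbb R^J$, with $M/J\to\infty$. The supremum over open half-spaces of the absolute difference between empirical and true probability tends to zero in probability.*

**Lemma D.3.** *Let $0<\varepsilon\le1/2$. Suppose that throughout a run of (1), $\sum_ir_i^{(t)}\le1$, all $|\langle w_j^{(t)},u\rangle|\le B$, and $\nu_t+4\eta_0B\le\varepsilon(1-\gamma)/10$. Then the run is $\varepsilon$-stable.*

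*Proof.* We use induction on $t$. We have $|h_k|\le3$, and stability of the earlier steps gives $x_k^2/|x_t|\le Be^{\rho(t-k)}$. By (7),
$$\Big|\frac{x_{t+1}}{x_t}-1\Big|\le\nu_t+3\eta_0B\,\frac{1-\gamma}{1-\gamma e^\rho}\le\nu_t+4\eta_0B\le\frac\rho2.$$
Hence $x_{t+1}/x_t\in[e^{-\rho},e^\rho]$. ∎
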